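# Two Orders of Belief Cost One Exponential: Model Checking with Deductively Closed $k$-Level Belief Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lorini (TARK 2019) built the universal epistemic model from belief bases and proved that model checking in it is PSPACE-hard. He also proposed studying $k$-level reasoners, whose explicit beliefs have order at most $k$. We consider the largest model of such reasoners in which belief bases are deductively closed up to order $k$. For every fixed $k\ge1$, with or without belief correctness and without introspection, we determine the complexity of checking epistemic formulas of arbitrary depth in this model. The problem is complete for (i) alternating $h$-fold exponential time with polynomially many alternations if $k=2h+1$, and (ii) $h$-fold exponential time with parallel NP queries if $k=2h$. It is thus PSPACE-complete for $k=1$ and provably outside PSPACE for $k\ge4$. The lower bounds need only one agent, an empty input belief base and no integrity constraint.

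## 1 Introduction

The universal type space of Mertens & Zamir [15] and its qualitative counterpart by Fagin et al. [7] are built one order of belief at a time. Stopping after finitely many orders gives a model of bounded rationality, studied in game theory by Kets [12].

Lorini [13] obtained a universal epistemic model without this induction. A state gives each agent a base of explicit beliefs, and she considers possible the states that satisfy her base. A finite base and an integrity constraint then describe an infinite model, for which model checking is PSPACE-hard [13, Theorem 27]. His paper closes by suggesting that finite depth of reasoning be modelled by restricting bases to beliefs of order at most $k$.

Later work on compact models has found the same complexity. De Lima et al. [6] proved PSPACE-completeness for belief bases over a finite vocabulary given in the input, even with 'only believing'. Behnke et al. [3] proved it for symbolic models of dynamic epistemic logic. In the depth-bounded logic of Arthaud & Rinard [1], the bounds change neither the complexity of satisfiability nor that of model checking. We know of no complexity result for a universal model of $k$-level reasoners.

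The aim of this paper is to find how far the PSPACE lower bound can be raised for such reasoners. We make one addition to Lorini's proposal: a base must contain all of its consequences of order at most $k$. Without this condition, the model of all $k$-level bases departs from the Kripke semantics already at modal depth two. With it, there is a largest model, which agrees with the Kripke semantics up to depth $k$. Its model checking problem is complete for the following classes, defined in Section 5.

| $k$ | 1 | 2 | 3 | $2h$ | $2h+1$ |
|---|---|---|---|---|---|
| class | PSPACE | $\mathrm P^{\mathrm{NEXP}}$ | $\mathrm{AEXP_{pol}}$ | $h\mathrm{EXP}^{\mathrm{NP}}_\parallel$ | $h\mathrm{AEXP_{pol}}$ |

Hardness holds at the state of maximal uncertainty. For unbounded reasoners, model checking at that state is in PSPACE, by [13, Proposition 16] and [10]. Bounding the agents therefore makes them provably harder to reason about once $k\ge4$.

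The height $k/2$ has the following intuition. A state is a tree of depth $k$. A modal step discards the root and adds an arbitrary layer of leaves, so it acts as a quantifier. An object of height $h$ at the bottom of the tree stores $h$-fold exponentially many bits and survives $k-h$ steps. Verifying such an object takes $h$ quantifiers, which suggests $h\le k-h$. Our upper bound shows that no better trade-off exists.

Several ingredients come from earlier work.

- The finite models of Section 4 are those of Fine [8] and Moss [16]. The degenerate case $k=0$ would be Carnap's modal logic, which Gottlob [9] proved complete for $\mathrm P^{\mathrm{NP}}_\parallel$.
- Nested counters are due to Stockmeyer [17]. Bednarczyk & Demri [2] used them, together with marked nodes, to show that modal logic with propositional quantifiers is non-elementary on trees. Our language has no quantifiers, so we must simulate them and count them exactly.
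- The upper bound uses a quantifier elimination in the style of uniform interpolation [19], and Hemachandra's census method [11].

Section 2 recalls the belief base semantics. Section 3 defines the universal context for $k$-level reasoners, and Section 4 gives its finite quotients. Section 5 classifies model checking, and Section 6 concludes. Proofs are collected in the appendix.

## 2 Belief bases and epistemic logic

We follow [13]. Fix a countably infinite set $\mathit{Atm}$ of atoms and agents $1,\dots,n$, with $n\ge1$. The languages $\mathcal L_0$ of explicit belief and $\mathcal L_{\mathsf{EL}}$ of implicit belief are given by
$$\alpha::=p\mid\neg\alpha\mid\alpha\wedge\alpha\mid\triangle_i\alpha,\qquad\qquad\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_i\varphi .$$
We put $\Diamond_i=\neg\Box_i\neg$. The *depth* of a formula is the nesting depth of its operators $\triangle_i$ or $\Box_i$. Replacing each $\triangle_i$ in $\alpha$ by $\Box_i$ gives $\alpha^\Box$.

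**Definition 1 (Multi-agent belief base).** An MBB is a tuple $B=(B_1,\dots,B_n,V)$ with $B_i\subseteq\mathcal L_0$ and $V\subseteq\mathit{Atm}$. We let $B\models p$ iff $p\in V$, and $B\models\triangle_i\alpha$ iff $\alpha\in B_i$, with the usual Boolean clauses. We write $B\,\mathcal R_i\,B'$ if $B'$ satisfies every member of $B_i$. The MBB $B$ is *correct* if $B\,\mathcal R_i\,B$ for all $i$.

**Definition 2 (Satisfaction).** A *context* is a set $C$ of MBBs. For any MBB $B$, we let $(B,C)\models\Box_i\varphi$ iff $(B',C)\models\varphi$ for all $B'\in C$ with $B\,\mathcal R_i\,B'$. Atoms and Boolean connectives are interpreted as above.

A context is thus a Kripke model with relations $\mathcal R_i$. It is reflexive exactly when its members are correct.

## 3 Universal context for $k$-level reasoners

Let $k\ge1$. An explicit belief whose content has depth $j$ is of order $j+1$.

**Definition 3 ($k$-closed context).** An MBB is *$k$-level* if all formulas in its bases have depth less than $k$. A context $C$ of $k$-level MBBs is *$k$-closed* if, for all $B\in C$, all $i$ and all $\alpha$ of depth less than $k$,
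$$\alpha\in B_i\iff B'\models\alpha\text{ for all }B'\in C\text{ with }B\,\mathcal R_i\,B' .$$

The left-to-right implication always holds. The other says that each agent has drawn every conclusion of order at most $k$ that follows from her base and the context.

Some condition of this kind is needed. In the context of all $k$-level MBBs, $\Diamond_1\top\to\Diamond_1\Box_1\bot$ is valid, however large $k$ is. Indeed, adding a contradiction of depth exactly $k-1$ to agent 1's base changes the truth value of no $\mathcal L_0$-formula of depth less than $k$.

For a pointed Kripke model $(M,w)$, let $B^k(M,w)$ be the MBB with the valuation of $w$ and the bases
$$B_i=\{\alpha:\mathit{depth}(\alpha)<k\text{ and }(M,w)\models\Box_i\alpha^\Box\}.$$

**Proposition 4.** *There is a largest $k$-closed context. It consists of all MBBs $B^k(M,w)$. There is also a largest $k$-closed context of correct MBBs. It consists of all $B^k(M,w)$ with $M$ reflexive. In either context, $B^k(M,w)$ satisfies the same $\mathcal L_{\mathsf{EL}}$-formulas of depth at most $k$ as $(M,w)$.*

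We call these the *plain* and the *BC* (belief correctness) versions of the *$k$-level universal context*, and write $\mathbf U_k$ for either. Statements apply to both unless we distinguish them. Up to depth $k$, the validities of $\mathbf U_k$ are those of $\mathsf K^n$, respectively $\mathsf{KT}^n$. This is the bounded counterpart of [13, Theorem 14].

## 4 Finite belief structures

Fix a finite set $P$ of atoms containing those of the formulas under consideration. The *$j$-type* of a pointed Kripke model is defined inductively. The type $t_0(M,w)$ is the set $v$ of atoms of $P$ true at $w$, and
$$t_{j+1}(M,w)=(v,S_1,\dots,S_n),\qquad S_i=\{t_j(M,u):u\text{ is an }i\text{-successor of }w\}.$$
Types correspond to the finite worlds of Fagin et al. [7].

Let $W_j$ be the set of $j$-types of all models in the plain version, and of reflexive models in the BC version. The surjection $\pi:W_{j+1}\to W_j$ sends $t_{j+1}(M,w)$ to $t_j(M,w)$. So $\pi(v,S_1,\dots,S_n)$ is $v$ for $j=0$ and $(v,\pi S_1,\dots,\pi S_n)$ otherwise. If $\pi f=x$, we call $f$ an *extension* of $x$.

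In the plain version, $W_{j+1}$ consists of all tuples $f=(v,S_1,\dots,S_n)$ with $S_i\subseteq W_j$. In the BC version, it consists of those that also satisfy $\pi f\in S_i$ for all $i$.

For $j\ge1$, let $\mathfrak M_j$ be the Kripke model on $W_j$ in which $(v,S_1,\dots,S_n)$ has valuation $v$, and its $i$-successors are all $g$ with $\pi g\in S_i$.

**Lemma 1.** *For every $\varphi$ over $P$, of any depth, $(B^k(M,w),\mathbf U_k)\models\varphi$ iff $(\mathfrak M_k,t_k(M,w))\models\varphi$.*

Beyond depth $k$ these models have new validities. An example is $\Diamond_1^k\top\to\Diamond_1^{k+1}p$, since a $(k-1)$-type does not constrain what lies $k$ steps away.

## 5 Model checking

We restrict the $\alpha$-context model checking problem of [13] to $\mathbf U_k$. As in that problem, the finite input $B$ need not belong to the context.

> **$k$-level model checking**
>
> *Given:* $\varphi\in\mathcal L_{\mathsf{EL}}$, a constraint $\alpha\in\mathcal L_0$ of depth at most $k$, and a finite $k$-level MBB $B$.
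>
> *Question:* Does $(B,\{B'\in\mathbf U_k:B'\models\alpha\})\models\varphi$ hold?

Let $\exp_0(x)=x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$. A quantity is *$h$-exponential* if it is at most $\exp_h$ of a polynomial in the input length. We use two families of classes.

- $h\mathrm{AEXP_{pol}}$ is alternating $h$-exponential time with polynomially many alternations. For $h=0$ it is PSPACE [5].
- $h\mathrm{EXP}^{\mathrm{NP}}_\parallel$ is deterministic $h$-exponential time with one round of parallel queries to an NP oracle. For $h=1$ it is $\mathrm P^{\mathrm{NEXP}}$ (see A.7).

### 5.1 Upper bound

Write $[\varphi]_j$ for the truth set of $\varphi$ in $\mathfrak M_j$. We use two modalities, of which the first is $\Diamond_i$:
$$(v,S_1,\dots,S_n)\models\Diamond_i^+\psi\iff S_i\cap\pi[\psi]_j\ne\emptyset,$$
$$(v,S_1,\dots,S_n)\models\Diamond_i^-\psi\iff S_i\setminus\pi[\psi]_j\ne\emptyset .$$
Formulas of this language are stored with shared subformulas. The following lemma removes one level at the price of one exponential.

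**Lemma 2.** *From a formula $\varphi$ of size $N$ one can compute, in time $2^{O(N)}$, a formula $\varphi^\downarrow$ with no new atoms and no greater depth such that $[\varphi^\downarrow]_{j-1}=\pi[\varphi]_j$ for all $j\ge2$.*

We apply it $\lfloor k/2\rfloor$ times and handle the remaining levels directly.

**Lemma 3.** *Satisfiability in $\mathfrak M_k$ is in $h\mathrm{AEXP_{pol}}$ if $k=2h+1$, and in $h\mathrm{EXP}^{\mathrm{NP}}_\parallel$ if $k=2h$.*

### 5.2 Lower bound

We pass through an auxiliary logic with one modality, the constant $\top$, and quantifiers $\exists X$ over finite sets of atoms.

Let $\Omega=\{0,1\}^{\mathbb N}$ be the Cantor space. Consider the tree whose nodes of depth $d$ are the elements of $\Omega^d$, the children of $u$ being the nodes $ux$ with $x\in\Omega$. A *labelling* $\lambda$ specifies, for each atom $p$ and depth $d$, a clopen set $\lambda(p,d)\subseteq\Omega^d$ on which $p$ is true. Recall that a set is clopen iff membership depends on finitely many bits. The labelling of the subtree at $u$ is written $\lambda_u$. Formulas are evaluated at the root:

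- $\lambda\models\Diamond\psi$ iff $\lambda_x\models\psi$ for some $x\in\Omega$;
- $\lambda\models\exists X\psi$ iff $\lambda'\models\psi$ for some labelling $\lambda'$ that differs from $\lambda$ only on $X$.

A sentence, that is, a formula without free atoms, is simply true or false.

**Definition 5 (Local sentence).** A formula is *paired* if it is built from atoms and $\top$ by Boolean connectives and the compound operators $\Diamond\exists X$, where $X$ may be empty. A paired sentence is *$k$-local* if, in each subformula $\Diamond\exists X\psi$, the atoms of $X$ occur in $\psi$ only at modal depth at most $k$.

The dual operators $\Box\forall X$ are available through negation.

**Lemma 4.** *Truth of $k$-local sentences reduces in polynomial time to satisfiability in $\mathfrak M_k$. The resulting formula mentions only agent 1, and its depth exceeds that of the sentence by at most $k$.*

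Let $\Sigma_0=\Pi_0$ be the quantifier-free formulas. Let $\Sigma_{s+1}$ be the closure of $\Sigma_s\cup\Pi_s$ under $\wedge,\vee,\Box,\Diamond,\exists$, and define $\Pi_{s+1}$ likewise with $\forall$ in place of $\exists$. Formulas are classified after pushing negations to the atoms. The next lemma says that $s$ modal steps pay for $s$ blocks of quantifiers.

**Lemma 5.** *Let $s\ge1$ and $\psi\in\Pi_s$. One can compute in polynomial time a paired formula equivalent to $\Box^s\psi$. It has the same depth, and its free atoms occur at the same depths.*

**Lemma 6.** *Truth of $k$-local sentences is hard for $h\mathrm{AEXP_{pol}}$ if $k=2h+1$. It is hard for $h\mathrm{EXP}^{\mathrm{NP}}_\parallel$ if $k=2h$, already for sentences of depth at most $k+2$.*

### 5.3 Classification

Let $B^\emptyset$ be the MBB whose components are all empty. Then $(B^\emptyset,\mathbf U_k)\models\Diamond_1\psi$ iff $\psi$ is satisfiable in $\mathbf U_k$. So Lemmas 1, 4 and 6 give lower bounds for model checking.

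Conversely, an input $\varphi$ is a Boolean combination of atoms and formulas $\Diamond_i\psi$. Such a formula $\Diamond_i\psi$ holds in the given model iff
$$\alpha^\Box\wedge\bigwedge_{\beta\in B_i}\beta^\Box\wedge\psi'$$
is satisfiable in $\mathbf U_k$, where $\psi'$ is $\psi$ with every modality relativized to $\alpha^\Box$. Model checking therefore reduces to polynomially many non-adaptive satisfiability tests.

Both families of classes are closed under such reductions. An alternating machine guesses the answers and universally selects one to verify, and an oracle machine pools its queries. With Lemmas 1 and 3 we obtain the main result.

**Theorem 6.** *Fix $k\ge1$ and $n\ge1$. With or without belief correctness, $k$-level model checking is complete, under polynomial-time many-one reductions,*

- *for $h\mathrm{AEXP_{pol}}$ if $k=2h+1$;*
- *for $h\mathrm{EXP}^{\mathrm{NP}}_\parallel$ if $k=2h$.*

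*So is satisfiability in $\mathbf U_k$. Hardness of model checking holds for $B=B^\emptyset$, $\alpha=\top$ and formulas that mention a single agent. For even $k$, formulas of depth at most $2k+3$ suffice.*

In particular, the problem is hard for $\lfloor k/2\rfloor$-fold exponential time and solvable in $\lfloor k/2\rfloor$-fold exponential space. By the time hierarchy theorem it is outside PSPACE for $k\ge4$, and it is non-elementary when $k$ is part of the input.

## 6 Conclusion

For deductively closed $k$-level reasoners, the PSPACE lower bound of [13] rises to a tower of height $\lfloor k/2\rfloor$, and no further. The hard instances have an empty belief base and no constraint. Their difficulty comes from asking questions deeper than the agents' explicit beliefs, which turns belief operators into quantifiers.

We leave open the corresponding classifications for introspective agents, for the language with 'only believing', and for $k$-level bases that are not deductively closed.

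## A Proofs

### A.1 Proof of Proposition 4

By construction, for $\alpha$ of depth at most $k$,
$$B^k(M,w)\models\alpha\iff(M,w)\models\alpha^\Box.\tag{1}$$
Hence $B^k(M,w)\,\mathcal R_i\,B^k(M,u)$ whenever $u$ is an $i$-successor of $w$. If $\alpha$ has depth less than $k$ and is not in agent $i$'s base in $B^k(M,w)$, then some such $u$ refutes $\alpha^\Box$. So both proposed contexts are $k$-closed, and the second consists of correct MBBs.

Conversely, let $C$ be $k$-closed and view it as a Kripke model. Induction on $\alpha$ of depth at most $k$, using Definition 3 for $\triangle_i$, shows that for $B\in C$,
$$B\models\alpha\iff(B,C)\models\alpha^\Box.\tag{2}$$
Thus $B=B^k(C,B)$, and $C$ is reflexive if its members are correct. This proves maximality. The last assertion follows from (1) and from (2) with $C=\mathbf U_k$. ∎

### A.2 Proof of Lemma 1

We first justify the description of $W_{j+1}$ in Section 4. Its conditions are clearly necessary. Given $f=(v,S_1,\dots,S_n)$ satisfying them, take disjoint pointed models for the members of the $S_i$ and attach them to a new root with valuation $v$. In the BC version add loops at the root. By induction on $l\le j+1$, the $l$-type of the root is the projection of $f$ to level $l$. The loops contribute nothing new, because $\pi f\in S_i$.

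Each $j$-type is defined by a characteristic formula over $P$ of depth at most $j$. By (1), the map $B^k(M,w)\mapsto t_k(M,w)$ is therefore well defined. It is onto and preserves the atoms of $P$. We show that it is a bounded morphism. Let $B=B^k(M,w)$ have image $(v,S_1,\dots,S_n)$.

*Forth.* The disjunction of the characteristic formulas of the members of $S_i$, written with $\triangle$, belongs to $B_i$. So if $B\,\mathcal R_i\,B'$, the image $g$ of $B'$ satisfies $\pi g\in S_i$.

*Back.* Let $g=t_k(M',u')$ and $\pi g=t_{k-1}(M,u)$, where $u$ is an $i$-successor of $w$. Form $M''$ by adding to $M'$ all triples $(a,a',l)$ with $l<k$ and $t_l(M,a)=t_l(M',a')$. Such a triple has the valuation of $a$. For each agent, its successors are:

- if $l>0$, the triples $(b,b',l-1)$ in which $b$ and $b'$ are successors of $a$ and $a'$ for that agent;
- if $l=0$, that agent's successors of $a'$ in $M'$.

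In the BC version add all loops.

Equal $l$-types have the same sets of successor $(l-1)$-types. Hence sending $(a,a',l)$ to $a'$, and fixing $M'$, is a bounded morphism with respect to $P$. For the same reason, induction on $l'\le l$ shows that $(a,a',l)$ and $a$ agree on all formulas of depth at most $l'$, over all atoms. In both arguments the added loops are matched by those of $M$ and $M'$.

So $B^k(M'',(u,u',k-1))$ has image $g$ and satisfies every member of $B_i$. ∎

### A.3 Proof of Lemma 2

We define $\psi^\downarrow$ for all subformulas $\psi$ of $\varphi$, by induction on depth. If $\psi$ is propositional, let $\psi^\downarrow=\psi$.

Otherwise let $\Delta$ be the set of outermost modal subformulas of $\psi$, and let $\Delta_i$ consist of those of agent $i$. Put $\beta_\delta=\theta^\downarrow$ if $\delta=\Diamond_i^+\theta$, and $\beta_\delta=\neg\theta^\downarrow$ if $\delta=\Diamond_i^-\theta$. By the induction hypothesis, $\delta\in\Delta_i$ holds at $(v,S'_1,\dots,S'_n)\in W_j$ iff $S'_i$ meets $[\beta_\delta]_{j-1}$.

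For $U\subseteq\Delta$, obtain $\psi[U]$ by replacing the outermost occurrences of members of $U$ by $\top$, and those of the other members of $\Delta$ by $\bot$. Let $\chi_{U,i}=\bigwedge_{\delta\in\Delta_i\setminus U}\neg\beta_\delta$, and set
$$\psi^\downarrow=\bigvee_{U\subseteq\Delta}\Big(\psi[U]\wedge\bigwedge_i\Big(\neg\Diamond_i^-\chi_{U,i}\wedge\bigwedge_{\delta\in U\cap\Delta_i}\Diamond_i^+(\chi_{U,i}\wedge\beta_\delta)\Big)\Big).$$
In the BC version, add the conjunct $\bigwedge_i\chi_{U,i}$ to the disjunct for $U$.

Let $x=(v,S_1,\dots,S_n)\in W_{j-1}$. Its extensions are the tuples $(v,S'_1,\dots,S'_n)$ with $\pi S'_i=S_i$ and, in the BC version, $x\in S'_i$. An extension falsifies all of $\Delta\setminus U$ iff each $S'_i$ is contained in
$$T_i=\{y\in W_{j-1}:\pi y\in S_i\text{ and }y\models\chi_{U,i}\}.$$
Being an extension and satisfying $U$ are preserved when $S'_i$ grows inside $T_i$. So some extension satisfies exactly the members $U$ of $\Delta$ iff, for every $i$:

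- $\pi T_i=S_i$;
- $T_i$ meets $[\beta_\delta]_{j-1}$ for all $\delta\in U\cap\Delta_i$;
- in the BC version, $x\in T_i$.

At $x$, these conditions are expressed by $\neg\Diamond_i^-\chi_{U,i}$, by the formulas $\Diamond_i^+(\chi_{U,i}\wedge\beta_\delta)$, and by $\chi_{U,i}$, respectively. This proves correctness. Each subformula contributes $2^{O(N)}$ new nodes, and depth does not increase. ∎

### A.4 Proof of Lemma 3

Let the input have size $N$, and let $P$ be its set of atoms. Apply Lemma 2 $h$ times. This gives a formula $\Phi$ of $h$-exponential size and depth $D\le N$, which is satisfiable in $\mathfrak M_{k-h}$ iff the input is satisfiable in $\mathfrak M_k$.

A member of $W_h$ has a description of $h$-exponential length, and membership in $W_h$ can be checked in time polynomial in that length. For $h\ge1$, the cardinality of $W_{h-1}$ is $h$-exponential.

**Case $k=2h+1$.** We decide whether $x\in\pi[\psi]_{h+1}$, for $x\in W_h$ and a subformula $\psi$ of $\Phi$. Suppose that an extension $(v,S'_1,\dots,S'_n)$ of $x$ satisfies $\psi$. Keep in $S'_i$ only:

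- one preimage of each member of the $i$-th set of $x$, if $h\ge1$;
- one witness for each true outermost subformula $\Diamond_i^\pm\theta$ of $\psi$;
- $x$ itself, in the BC version.

The result still extends $x$ and satisfies $\psi$, because both modalities are existential. Its size is $h$-exponential.

The machine guesses such an extension. It also guesses whether $y\in\pi[\theta]_{h+1}$, for each retained $y$ and each outermost subformula $\Diamond_i^\pm\theta$. It checks that these answers make $\psi$ true. It then universally selects one answer and verifies it recursively, running the dual procedure for a negative answer.

The recursion has depth at most $D+1$, so there are $O(N)$ alternations. Satisfiability of $\Phi$ is decided by first guessing $x$.

**Case $k=2h$.** Let $A_d$ be the set of pairs $(\psi,x)$ such that $\psi$ is a subformula of $\Phi$ of depth $d$ and $x\in\pi[\psi]_h\subseteq W_{h-1}$. The number $T$ of candidate pairs is $h$-exponential.

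Call a sequence $A'_0,\dots,A'_D$ of sets of candidates *certified* if, for each $(\psi,x)\in A'_d$, some extension of $x$ satisfies $\psi$ when its modalities are evaluated using $A'_0,\dots,A'_{d-1}$. The true sequence is certified. If a certified sequence first differs from it at $d$, then $A'_d\subsetneq A_d$. So the true sequence is the only certified one whose vector of cardinalities is lexicographically greatest.

For every vector in $\{0,\dots,T\}^{D+1}$, ask whether a certified sequence with these cardinalities exists, and whether one exists that contains a pair $(\Phi,x)$. After padding to $h$-exponential length, these are NP queries. Their number is $h$-exponential, since $h\ge1$. Take the greatest vector whose first query is answered positively, and return the answer to its second query. ∎

### A.5 Proof of Lemma 4

We use two facts about labellings, here and below.

- **(L1)** The truth of $\psi$ depends only on those sets $\lambda(p,d)$ for which $p$ occurs free at depth $d$ in $\psi$. This follows by induction on $\psi$.
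- **(L2)** Given finitely many pairs $(p,d)$, each $\Omega^e$ splits into finitely many nonempty clopen pieces on which all the maps $u\mapsto\lambda_u(p,d)$ are constant. This holds because clopen sets depend on finitely many bits.

In particular, the nodes of a given depth that satisfy a given formula form a clopen set.

**Step 1: one agent, plain version.** Let $\Psi$ be $k$-local, with distinct quantifiers binding distinct atoms. Take new atoms $p_0,\dots,p_k$ for each atom $p$ of $\Psi$, and let $\sigma=\bigwedge_{d<k}\Box^d\Diamond\top$. Define a translation that commutes with Boolean connectives by
$$(\Diamond\exists X\psi)^*=\Diamond(\sigma\wedge\psi^*),\qquad p^*=\Diamond^{k-d}p_d,$$
where $d$ is the depth of the occurrence of $p$ within the scope of its quantifier. We show that $\Psi$ is true iff $\sigma\wedge\Psi^*$ is satisfiable in $\mathfrak M_k$.

Call every $0$-type *full*, and call $(v,S)$ full if $S$ is nonempty and its members are full. By Proposition 4 and Lemma 1, formulas of depth at most $k$ have their ordinary meaning in $\mathfrak M_k$. So $\sigma$ defines the full $k$-types. For a labelling $\mu$ of the new atoms, let $t_j(\mu)$ be the $j$-type of the root, which is full.

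*Claim.* If $g=(v,S)\in W_{j+1}$ is full and $\pi g=t_j(\mu)$, then $g=t_{j+1}(\mu')$ for some $\mu'$ that differs from $\mu$ only at depth $j+1$.

For $j=0$, split $\Omega$ into $|S|$ nonempty clopen pieces and label them with the members of $S$. For $j>0$, use (L2) to split $\Omega$ into pieces on which $\mu_x$ is constant down to depth $j$. Split a piece with $t_{j-1}(\mu_x)=s$ further, into one nonempty clopen part for each $s'\in S$ with $\pi s'=s$. On that part, apply the induction hypothesis to $s'$. Since $\pi S=\{t_{j-1}(\mu_x):x\in\Omega\}$, every piece has a part and every $s'\in S$ is used. This proves the claim.

Consequently every full $k$-type has the form $t_k(\mu)$, and in $\mathfrak M_k$:

> $(\ast)$ $t_k(\mu)\models\Diamond(\sigma\wedge\theta)$ iff $t_k(\mu')\models\theta$ for some $x\in\Omega$ and some $\mu'$ that differs from $\mu_x$ only at depth $k$.

Fix an occurrence of a paired subformula $\psi$ of $\Psi$. For each atom $p$ whose quantifier has $\psi$ in its scope, let $a(p)$ be the depth of $\psi$ in that scope. Decode $\mu$ into a labelling $\hat\mu$ as follows. The atom $p$ is true at a node $u$ of depth $e\le k-a(p)$ iff $p_{a(p)+e}$ is true in $\mu$ at some node of depth $k-a(p)$ that equals or descends from $u$. In all other cases atoms are false. The resulting sets are clopen.

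We prove by induction on $\psi$ that
$$t_k(\mu)\models\psi^*\iff\hat\mu\models\psi .$$
For atoms this is the definition of $\hat\mu$, and the Boolean cases are immediate.

Let $\psi=\Diamond\exists X\psi'$. Take $x$ and $\mu'$ as in $(\ast)$, and decode $\mu'$ with respect to $\psi'$. For $p\notin X$, the number $a(p)$ has grown by one, so the decoding of $p$ reads $\mu'$ only at depth less than $k$. Hence $\widehat{\mu'}$ agrees with $(\hat\mu)_x$ outside $X$.

For $p\in X$ we have $a(p)=0$. Any prescribed clopen sets $\lambda(p,e)$, for $e\le k$, are obtained by taking $\mu'(p_e,k)=\lambda(p,e)\times\Omega^{k-e}$. By locality and (L1), deeper values of $p$ do not matter. Thus varying $\mu'$ amounts exactly to quantifying over $X$, and $(\ast)$ completes the induction.

**Step 2: any number of agents, either version.** Let $W_j$ denote the types of Step 1. Let $W'_j$ denote the types for $n$ agents, in the required version, with one more atom $o$. Define $\rho:W'_j\to W_j$ by $\rho(v)=v\setminus\{o\}$ and
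$$\rho(v,S_1,\dots,S_n)=\big(v\setminus\{o\},\ \{\rho(s):s\in S_1^{\ne}\}\big),$$
where $S_1^{\ne}$ consists of the members of $S_1$ whose valuation disagrees with $v$ on $o$. The map $\rho$ commutes with $\pi$.

We claim that if $x\in W'_j$, $g=(v',T)\in W_{j+1}$ and $\pi g=\rho x$, then $x$ has an extension $y$ with $\rho y=g$. We construct the sets $S'_i$ of $y$ by induction on $j$.

- If $j=0$, let $S'_1$ consist of the valuations in $T$, with $o$ set opposite to its value in $x$. Let the other sets be empty.
- If $x=(v,S_1,\dots,S_n)$, then for each $s\in S_1^{\ne}$ and $t\in T$ with $\rho s=\pi t$, put into $S'_1$ an extension of $s$ that $\rho$ maps to $t$. For the other members of $S_1$, and for all members of $S_i$ with $i>1$, put an arbitrary extension into the corresponding set.

In the BC version, also add $x$ to every $S'_i$. This preserves $\pi y=x$, and $\rho$ ignores the added element. The claim follows.

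Put $o^1=o$ and $o^0=\neg o$. For $b\in\{0,1\}$, translate formulas by
$$(\Diamond\theta)^{(b)}=\Diamond_1(o^{1-b}\wedge\theta^{(1-b)}),$$
leaving atoms and connectives unchanged. By the claim, $\rho$ maps the 1-successors of $f\in W'_k$ that have the opposite value of $o$ onto the successors of $\rho f$. So if $f\models o^b$, then $f\models\theta^{(b)}$ iff $\rho f\models\theta$.

Iterating the claim from level 0 shows that every member of $W_k$ is $\rho f$ for some $f\models o$. The required formula is therefore $o\wedge(\sigma\wedge\Psi^*)^{(1)}$. ∎

### A.6 Proof of Lemma 5

Quantifiers commute with both modalities:
$$\exists X\Diamond\theta\equiv\Diamond\exists X\theta,\qquad\exists X\Box\theta\equiv\Box\exists X\theta,$$
and dually for $\forall$. The left-to-right implications are trivial. For the first converse, use the witnessing values of $X$ below every child. For the second, use (L1) and (L2), and choose one witness for each of the finitely many pieces.

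So, after renaming bound atoms, $\neg\psi$ has a prenex form $\exists X_1\forall X_2\cdots Q_sX_s\,\theta$. Its matrix is obtained by erasing quantifiers, so no depth changes. Take a fresh atom $q$, put $\gamma_{s+1}=\theta$, and for $l=s,\dots,2$ put
$$\gamma_l=\begin{cases}\Diamond\exists X_l\,(\Diamond^{s-l}q\wedge\gamma_{l+1})&\text{if $l$ is odd},\\ \Box\forall X_l\,(\Diamond^{s-l}q\to\gamma_{l+1})&\text{if $l$ is even}.\end{cases}$$
Finally let $\gamma_1=\Diamond\exists(X_1\cup\{q\})\,(\Diamond^{s-1}q\wedge\gamma_2)$. We show that $\gamma_1\equiv\Diamond^s\neg\psi$, so that $\neg\gamma_1$ is the required formula.

Move the quantifiers over $X_s,\dots,X_2$ inwards, in this order. This turns $\gamma_2$ into a chain of $s-1$ modalities applied to $\theta'=\forall X_2\cdots Q_sX_s\theta$. Each modality of the chain is restricted to children that lead to a $q$-node at the end of the chain.

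If $\gamma_1$ holds, such a child exists at every step. Following the chain, we reach a node of depth $s$ that satisfies $\theta'$ under the chosen values of $X_1$. Hence $\Diamond^s\neg\psi$ holds.

Conversely, $\Diamond^s\neg\psi$ is equivalent to $\Diamond\exists X_1\Diamond^{s-1}\theta'$. Choose the child and the values of $X_1$ accordingly. Make $q$ true exactly at the nodes, $s-1$ steps below that child, that satisfy $\theta'$. This set is clopen and nonempty. Every permitted path can be continued to the end of the chain and ends in a $\theta'$-node, so $\gamma_1$ holds. ∎

### A.7 Proof of Lemma 6

Assume $h\ge1$. The case $k=1$ is treated together with the other odd cases below.

**Source problems.** For $r$ in unary, let $E_0=2^r$ and $E_{j+1}=2^{E_j}$, and put $E=E_{h-1}=\exp_h(r)$. A *board* is a function $F:\{0,\dots,E-1\}^2\to\{0,1\}^\ell$.

A *rule* $\tau$ is a Boolean formula about the bits of $F(z,z')$, $F(z+1,z')$ and $F(z,z'+1)$, and about which of $z,z+1,z',z'+1$ are zero. Addition is modulo $E$. A board *obeys* $\tau$ if $\tau$ holds for all $z,z'$. Rules express the matching and border conditions of tiling systems.

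**(N1)** *The following problem is $h\mathrm{AEXP_{pol}}$-hard. Given $r$, a rule $\tau$, a division of the $\ell$ bit positions into $m$ blocks, and quantifiers $Q_1,\dots,Q_m$, decide whether*
$$Q_1F^1\cdots Q_mF^m:\ \text{the board with blocks }F^1,\dots,F^m\text{ obeys }\tau .$$

This restates the alternating multi-tiling problem, which is $h\mathrm{AEXP_{pol}}$-complete by [14, Theorem 5] (and by [4] for $h=1$). That problem quantifies over the initial rows of $r$ tilings of the $E\times E$ grid. It asks whether they can be completed subject to horizontal, vertical and same-cell matching relations, with an accepting tile in the last row of the last tiling.

To obtain (N1), read each initial row from the first row of a block, through a surjective code for the initial tiles. Add a final existential block for the tilings and one extra bit. Along the last row, this bit must be 1 in the first cell. Whenever it is 1 at a non-accepting cell, there must be a next cell at which it is 1.

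Call $z<E$ *$\tau$-solvable* if some board obeying $\tau$ has its first bit equal to 1 exactly at the pairs with first coordinate $z$.

**(N2)** *Let $L\in h\mathrm{EXP}^{\mathrm{NP}}_\parallel$. From $w$ one can compute $r,\tau_1,\tau_2$ in polynomial time such that $w\in L$ iff some $z<E$ is $\tau_1$-solvable and not $\tau_2$-solvable.*

Consider the queries made on input $w$. Let $R_1(w,z)$ say that there is a set of exactly $z$ queries, all with NP certificates, such that the machine accepts when precisely these are answered positively. Let $R_2(w,z)$ say that at least $z+1$ queries have certificates. Then $w\in L$ iff $R_1(w,z)\wedge\neg R_2(w,z)$ for some $z$.

Give $z$ as the position of a mark on the tape. Both predicates are decided by one-tape nondeterministic machines in time $h$-exponential in $|w|$, since they can reject when $z$ exceeds the number of queries. Choose $r$ so that $E$ exceeds these time bounds. The standard encoding of computations by tilings [18], with $w$ stored in the finite control, gives $\tau_1$ and $\tau_2$.

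For $h=1$, binary search with $R_2$ followed by one query to $R_1$ also shows $L\in\mathrm P^{\mathrm{NEXP}}$. Conversely, an exponential-time machine can pad and ask all queries of polynomial length at once. So the two classes coincide.

**Registers.** A *$0$-register* is a tuple of $r$ atoms. A node *holds* in it the number that these atoms spell in binary. A *$(j+1)$-register* $\mathbf a=(\mathbf a',a)$ consists of a $j$-register and one more atom. A node holds $z<E_{j+1}$ in $\mathbf a$ if:

- each child holds a number in $\mathbf a'$, and each number below $E_j$ is held by some child;
- a child holding $i$ satisfies $a$ iff bit $i$ of $z$ is 1.

Registers with different names use disjoint atoms. By (L2), the nodes of a given depth that hold a given number form a clopen set.

Fresh registers can be written freely. Suppose numbers below $E_j$ are assigned to the nodes of finitely many depths, each number to a clopen set at each depth. Then a fresh $j$-register can be labelled so that every such node holds its number. This is clear for $j=0$. For $j>0$, split $\Omega$ into nonempty clopen sets $\Omega_i$ for $i<E_{j-1}$. Assign $i$ to the child $ux$ when $x\in\Omega_i$, set the last atom according to the number assigned to $u$, and apply the induction hypothesis.

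For a nonempty finite set $D$ of depths, write $\Box^D\theta=\bigwedge_{d\in D}\Box^d\theta$ and $D+1=\{d+1:d\in D\}$. We construct the following formulas for $j$-registers. The last three need only be correct when the root holds numbers in the registers concerned.

| Formula | Meaning | Class | Depth at most |
|---|---|---|---|
| $\mathsf{Val}^D_j(\mathbf a)$ | all nodes with depth in $D$ hold one and the same number | $\Pi_j$ | $j+\max D$ |
| $\mathsf{Zero}_j(\mathbf a)$ | the number is 0 | $\Pi_0$ | $j$ |
| $\mathbf a=_j\mathbf b$ | the numbers are equal | $\Pi_j$ | $j$ |
| $\mathsf{Succ}_j(\mathbf a,\mathbf b)$ | the second is the first plus 1, modulo $E_j$ | $\Sigma_{j+1}$ | $j$ |

We write $\mathsf{Val}_j$ for $\mathsf{Val}_j^{\{0\}}$. For $j=0$, take $\mathsf{Val}^D_0(\mathbf a)=\bigwedge_{p\in\mathbf a}(\Box^Dp\vee\Box^D\neg p)$. The other three formulas are propositional.

Suppose the formulas for $j$ are given. For a fresh $j$-register $\mathbf e$, abbreviate
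$$\mathsf A^D\mathbf e\;\theta\ :=\ \forall\mathbf e\,(\mathsf{Val}^D_j(\mathbf e)\to\theta),$$
omitting $D$ when it is $\{1\}$. Since registers can be written freely, this quantifies over a number below $E_j$ and makes it available at all nodes with depth in $D$. It preserves membership in $\Pi_{j+1}$.

For a $(j+1)$-register $\mathbf a$, the formula $\mathbf a[\mathbf e]:=\Diamond(\mathbf a'=_j\mathbf e\wedge a)$ reads the bit with index $\mathbf e$. Let $\mathsf{Zero}_{j+1}(\mathbf a)$ be $\Box\neg a$, and let $\mathbf a=_{j+1}\mathbf b$ be $\mathsf A\mathbf e\,(\mathbf a[\mathbf e]\leftrightarrow\mathbf b[\mathbf e])$. Define
$$\begin{aligned}\mathsf{Val}^D_{j+1}(\mathbf a):={}&\Box^{D+1}\mathsf{Val}_j(\mathbf a')\wedge\mathsf A^{D+1}\mathbf e\,\Big(\Box^D\Diamond(\mathbf a'=_j\mathbf e)\\&\wedge\big(\Box^{D+1}(\mathbf a'=_j\mathbf e\to a)\vee\Box^{D+1}(\mathbf a'=_j\mathbf e\to\neg a)\big)\Big).\end{aligned}$$
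This says that every index occurs below each of the nodes concerned, and always with the same bit.

The successor formula guesses the carries in a $(j+1)$-register $\mathbf c$:
$$\begin{aligned}\mathsf{Succ}_{j+1}(\mathbf a,\mathbf b):={}&\exists\mathbf c\,\Big(\mathsf{Val}_{j+1}(\mathbf c)\wedge\mathsf A\mathbf e\,\mathsf A\mathbf f\,\Big[\big(\mathbf b[\mathbf e]\leftrightarrow(\mathbf a[\mathbf e]\oplus\mathbf c[\mathbf e])\big)\wedge\big(\Box\mathsf{Zero}_j(\mathbf e)\to\mathbf c[\mathbf e]\big)\\&\wedge\Big(\Box\big(\mathsf{Succ}_j(\mathbf e,\mathbf f)\wedge\neg\mathsf{Zero}_j(\mathbf f)\big)\to\big(\mathbf c[\mathbf f]\leftrightarrow(\mathbf a[\mathbf e]\wedge\mathbf c[\mathbf e])\big)\Big)\Big]\Big).\end{aligned}$$

Boolean and modal combinations of $\Pi_j$ formulas lie in $\Pi_{j+1}$, and $\mathsf{Succ}_j\in\Sigma_{j+1}$ occurs only negatively. So the classes in the table are correct. The depth bounds follow by inspection. For fixed $j$ and $D$, all sizes are polynomial in $r$.

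**Boards.** From now on all registers are $(h-1)$-registers, and we drop the index. A *board name* $\mathbf F$ consists of registers $\mathbf x,\mathbf y$ and atoms $s_1,\dots,s_\ell$. A node holds the board $F$ in $\mathbf F$ if:

- each child holds a pair in $\mathbf x,\mathbf y$, and every pair is held by some child;
- the atoms $s_l$ spell $F(z,z')$ at each child holding $(z,z')$.

Like numbers, boards are held on clopen sets. They can be written freely by splitting $\Omega$ into $E^2$ pieces.

Put $\mathsf{At}:=(\mathbf x=\mathbf e\wedge\mathbf y=\mathbf f)$ and $\mathbf F_l[\mathbf e,\mathbf f]:=\Diamond(\mathsf{At}\wedge s_l)$. Define
$$\begin{aligned}
\mathsf{Board}(\mathbf F):={}&\Box(\mathsf{Val}(\mathbf x)\wedge\mathsf{Val}(\mathbf y))\wedge\mathsf A\mathbf e\,\mathsf A\mathbf f\,\Big(\Diamond\mathsf{At}\wedge\bigwedge_l\big(\Box(\mathsf{At}\to s_l)\vee\Box(\mathsf{At}\to\neg s_l)\big)\Big),\\
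\mathsf{Obey}_\tau(\mathbf F):={}&\mathsf A\mathbf e\,\mathsf A\mathbf e^+\,\mathsf A\mathbf f\,\mathsf A\mathbf f^+\,\Big(\Box\big(\mathsf{Succ}(\mathbf e,\mathbf e^+)\wedge\mathsf{Succ}(\mathbf f,\mathbf f^+)\big)\to\tau'\Big),\\
\mathsf{Mark}(\mathbf c,\mathbf F):={}&\mathsf A^{\{0,1\}}\mathbf e\,\mathsf A\mathbf f\,\big(\mathbf F_1[\mathbf e,\mathbf f]\leftrightarrow(\mathbf c=\mathbf e)\big),\\
\mathsf{Copy}_t(\mathbf F,\mathbf G):={}&\mathsf A^{\{1,2\}}\mathbf e\,\mathsf A^{\{1,2\}}\mathbf f\bigwedge_{l\in I_t}\Big(\big(\mathbf F_l[\mathbf e,\mathbf f]\to\Box\mathbf G_l[\mathbf e,\mathbf f]\big)\wedge\big(\neg\mathbf F_l[\mathbf e,\mathbf f]\to\Box\neg\mathbf G_l[\mathbf e,\mathbf f]\big)\Big).
\end{aligned}$$
Here $\tau'$ is $\tau$ with the formulas $\mathbf F_l[\cdot,\cdot]$ and $\Box\mathsf{Zero}(\cdot)$ substituted for its variables, and $I_t$ is the union of the first $t$ blocks.

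The first formula says that the root holds a board. When the relevant boards and numbers are held, the others say respectively that:

- the board obeys $\tau$;
- its first bit marks exactly the pairs whose first coordinate is the number in $\mathbf c$;
- every child's board in $\mathbf G$ agrees with the root's board in $\mathbf F$ on the first $t$ blocks.

All four formulas are in $\Pi_h$. The first three have depth at most $h$. The last has depth at most $h+1$, and the atoms of $\mathbf F$ occur in it at depth at most $h$. The atoms of $\mathbf c$ occur in $\mathsf{Mark}$ at depth at most $h-1$.

Call $\Box^h\psi$ a *test* if $\psi\in\Pi_h$ and its total depth is at most $k$. In the sentences below, each displayed test is replaced by its paired equivalent from Lemma 5. Atoms bound inside a test then satisfy the locality condition automatically. We need only check it for the outer quantifiers.

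**Case $k=2h+1$.** Take an instance of (N1) and board names $\mathbf F^{(1)},\dots,\mathbf F^{(m)}$. Define the tests
$$G_t=\Box^h\big(\Box\mathsf{Board}(\mathbf F^{(t)})\wedge\mathsf{Copy}_{t-1}(\mathbf F^{(t-1)},\mathbf F^{(t)})\big),\qquad\Psi_{m+1}=\Box^h\Box\,\mathsf{Obey}_\tau(\mathbf F^{(m)}),$$
omitting $\mathsf{Copy}$ for $t=1$. For $t=m,\dots,1$ let
$$\Psi_t=\begin{cases}\Diamond\exists\mathbf F^{(t)}(G_t\wedge\Psi_{t+1})&\text{if }Q_t=\exists,\\ \Box\forall\mathbf F^{(t)}(G_t\to\Psi_{t+1})&\text{if }Q_t=\forall.\end{cases}$$
All tests have depth at most $2h+1$. Within the scope of their quantifier, the atoms of $\mathbf F^{(t)}$ occur in $G_t$, and for $t=m$ in $\Psi_{m+1}$, at depth at most $2h+1$. Their occurrences in $G_{t+1}$ have depth at most $1+h+h$ in that scope. So $\Psi_1$ is $k$-local.

The *$t$-value* of a board is the truth value of the statement in (N1) once its first $t$ quantified blocks are fixed to those of the board. We prove the following by downward induction on $t$.

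> If every node of depth $h+1$ holds a board in $\mathbf F^{(t)}$, and all these boards have $t$-value $b$, then $\Psi_{t+1}$ has truth value $b$.

For $t=0$ there is no hypothesis, and $b$ is the answer to the instance. Note that different nodes may hold different boards.

The case $t=m$ is the meaning of $\mathsf{Obey}_\tau$. Let $t<m$ and $Q_{t+1}=\exists$; the universal case is dual. After the step to any child, the old boards lie at depth $h$. The test $G_{t+1}$ says that the children of these nodes hold new boards that copy their parent's first $t$ blocks.

- If $b$ is true, choose for each old board a board with the same first $t$ blocks whose $(t+1)$-value is true. Write it at all children of the nodes holding that old board. For $t=0$, choose a single such board. Then $G_{t+1}$ holds, and so does $\Psi_{t+2}$ by the induction hypothesis.
- If $b$ is false, then under every labelling that satisfies $G_{t+1}$ all new boards have $(t+1)$-value false. So $\Psi_{t+2}$ is false by the induction hypothesis.

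Thus $\Psi_1$ is true iff the instance is positive.

For $k=1$, reduce from the truth of a quantified Boolean formula $Q_1s_1\cdots Q_ms_m\,\tau$, using the same sentence with $h=0$. A board is now a valuation of $m$ atoms at the node itself. Take $\mathsf{Board}=\top$, let $\mathsf{Obey}_\tau$ be $\tau$ on those atoms, and let $\mathsf{Copy}_t$ be
$$\bigwedge_{l\le t}\big((s_l\to\Box s'_l)\wedge(\neg s_l\to\Box\neg s'_l)\big),$$
where the primed atoms belong to the new board. The tests are quantifier-free, hence already paired, and the argument is unchanged.

**Case $k=2h$.** Take $r,\tau_1,\tau_2$ from (N2). For $i=1,2$ put
$$H_i=\Diamond\exists\mathbf F\;\Box^h\big(\mathsf{Board}(\mathbf F)\wedge\mathsf{Mark}(\mathbf c,\mathbf F)\wedge\mathsf{Obey}_{\tau_i}(\mathbf F)\big),$$
and let
$$\Psi=\Diamond\exists\mathbf c\,\big(\Box^h\Box\mathsf{Val}(\mathbf c)\wedge H_1\wedge\neg H_2\big).$$
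All three tests have depth at most $2h$. The atoms of $\mathbf c$ occur in $H_i$ at depth at most $1+h+(h-1)=2h$. So $\Psi$ is $k$-local, and its depth is at most $k+2$.

Suppose every node of depth $h+1$ holds a number in $\mathbf c$. Since boards can be written freely, $H_i$ says that there is a child below which all these numbers are $\tau_i$-solvable.

If $H_1\wedge\neg H_2$ holds, the child that witnesses $H_1$ does not witness $H_2$. Some number held below it is therefore $\tau_1$-solvable and not $\tau_2$-solvable. Conversely, writing such a number at all nodes of depth $h+1$ satisfies the three conjuncts. Hence $\Psi$ is true iff $w\in L$. ∎
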